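# Energy-Efficient Source and Relay Precoding with Global Guarantees for Cooperative MIMO-AF Systems Having One Small Node or One Low-Rank Link

Claude

*Autonomous unpublished manuscript*

**Abstract—** Maximizing the energy efficiency (EE) of a multiple-input multiple-output (MIMO) amplify-and-forward (AF) system with a direct link is a nonconvex problem. It is usually approached by optimizing the source and relay precoders in turn, which can end arbitrarily far from the optimum. This paper gives two algorithms with guarantees relative to the joint global optimum, assuming full channel knowledge and exact real arithmetic with eigendecompositions. Let $n$ and $m$ be the largest and smallest antenna counts among the three nodes. The first algorithm reaches a fraction $1-\epsilon$ of the optimal EE in $n^{O(1)}(m\ell)^{O(m^2)}$ operations, where $\ell$ is logarithmic in $1/\epsilon$ and in the dynamic range of the system. If the smallest node is the source or the destination, the cost is $O(n^3)+(m\ell)^{O(m^2)}$. The second algorithm allows all nodes to be large and reaches the same fraction whenever one of the three links has rank at most $r$. For fixed $r$, $\epsilon$ and power parameters, its cost is $O(n^3)$ at every signal-to-noise ratio (SNR), with a constant that is exponential in a power of $r$ and doubly exponential in $1/\epsilon$. For channels of arbitrary rank, its additional loss is bounded in terms of the modes beyond the $r$ strongest.

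**Index Terms—** Energy efficiency, precoding, cooperative communication, MIMO, amplify-and-forward, global optimization.

## I. INTRODUCTION

The number of bits delivered per joule, or energy efficiency (EE), is a standard measure of the quality of a wireless link. Amplify-and-forward (AF) relaying is a simple way to raise it. How much is gained in a multiple-input multiple-output (MIMO) system depends on two matrices, the precoders of the source node (SN) and of the relay node (RN).

When the destination node (DN) hears only the relay link (RL), the optimal precoders diagonalize both hops and only a scalar power allocation remains [2]–[6]. The direct link (DL) destroys this structure, and Tang and Hua [2] gave only bounds in its presence. Later works treated a single data stream [7], proposed iterative or approximate multi-stream designs [8], [9], or derived a water-filling relay matrix for a fixed white source covariance [10].

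The closest work is that of Héliot and Tafazolli [1], who posed the EE problem with both links. They obtained the optimal SN precoder in closed form for a given RN precoder. For a given SN precoder, they bounded the RN problem from both sides and proposed a numerical search between the bounds. The two steps are then alternated from random starting points. As they point out, the resulting pair has no guarantee of global optimality outside certain limiting noise regimes.

This paper replaces optimality in one precoder at a time by guarantees for the pair.

- If *any one node* has a bounded number of antennas, the joint optimum can be approached to relative accuracy $\epsilon$ at a cost polynomial in the other antenna counts and in the logarithms of $1/\epsilon$ and of the dynamic range (Theorem 1). The exponent of the largest antenna count is an absolute constant.
- If *any one link* has bounded rank, then every fixed accuracy can be reached at a cost cubic in the number of antennas and independent of the channel gains (Theorem 2). The same algorithm has an explicit error bound for arbitrary channels.

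Both results hold at every signal-to-noise ratio (SNR) and need no alignment between the channels. We know of no earlier guarantees of this kind for the multi-stream problem with a DL. The costs grow quickly with the bounded parameter, so these are results on complexity rather than real-time designs.

The proofs use several known tools. These are the algorithm of Grigoriev and Pasechnik for quadratic maps [11], Newman's rational approximation of $|t|$ [12], Dinkelbach's treatment of ratios [13], Blackwell's approachability argument [14], and the shifting technique of approximation algorithms [15]. The subspace in Proposition 2 is inspired by Krylov methods for trust-region problems [16], [17]. The one in Proposition 3 exploits the mechanism behind the convexity of essential numerical ranges [18]. The water-filling form used in Proposition 5 is that of [1].

Section II sets out the model. Section III states the theorems and derives them from seven propositions, which are proved in the Appendix. Section IV compares the results with alternating optimization, and Section V concludes.

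*Notation:* $A^\dagger$, $\|A\|$ and $\|A\|_F$ denote the conjugate transpose, spectral norm and Frobenius norm, and $\succeq$ is the positive semidefinite order. An isometry is a matrix with orthonormal columns. A matrix lies in a subspace, or is orthogonal to it, if all its columns do so. Eigenvalues $\lambda_i(\cdot)$ are in nonincreasing order and are padded with zeros. Inequalities between power pairs are componentwise, $[x]_+=\max\{x,0\}$, and the constants in $O(\cdot)$ are absolute.

## II. SYSTEM AND EE MODEL

### A. Transmission Model

We use the two-phase model of [1], with full channel knowledge. The nodes have $n_{\rm SN}$, $n_{\rm RN}$ and $n_{\rm DN}$ antennas. The largest of these numbers is $n$ and the smallest is $m$. The SN–DN, SN–RN and RN–DN channels are $H_0$, $H_1$ and $H_2$. All noise variances are normalized to one by rescaling the channels and the relay matrix. Let $K_j=H_j^\dagger H_j$, and let $\kappa_i$, $a_i$ and $b_i$ be the eigenvalues of $K_0$, $K_1$ and $K_2$.

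A *design* is a pair $(R,G)$ of complex SN and RN precoders. It is a *$k$-stream* design if $R$ has $k$ columns, some of which may be zero. Its rate in nats is

$$\rho=\ln\det(I+S),\qquad S=S(R,G)=R^\dagger\Psi R, \tag{1}$$

where, with $Z=G^\dagger K_2G$,

$$\Psi=K_0+H_1^\dagger G^\dagger H_2^\dagger(I+H_2GG^\dagger H_2^\dagger)^{-1}H_2GH_1 \tag{2a}$$

$$\phantom{\Psi}=K_0+H_1^\dagger\big[I-(I+Z)^{-1}\big]H_1. \tag{2b}$$

Its transmit powers are

$$p=(p_1,p_2)=\big(\|R\|_F^2,\ \|G\|_F^2+\|GH_1R\|_F^2\big). \tag{3}$$

We write $\rho^{[k]}(p)$ for the largest rate of a $k$-stream design with powers at most $p$.

Suppose that the $s$ strongest modes of each channel are deleted and that only the DL or only the RL is used. The largest rates are then

$$\rho_s^{\rm DL}(p)=\max\Big\{\sum_{i>s}\ln(1+u_i):\ \sum_{i>s}\frac{u_i}{\kappa_i}\le p_1\Big\}, \tag{4}$$

$$\rho_s^{\rm RL}(p)=\max\Big\{\sum_{i>s}\phi(u_i,v_i):\ \sum_{i>s}\frac{u_i}{a_i}\le p_1,\ \sum_{i>s}\frac{v_i}{b_i}\le p_2\Big\}. \tag{5}$$

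Here $u_i,v_i\ge0$, indices with a zero gain are omitted, and $\phi(u,v)=\ln\big(1+\frac{uv}{1+u+v}\big)$. Equation (4) is water-filling. Equation (5) is the known theorem that, without a DL, the optimal precoders pair the modes of the two hops in order of strength [4], [5].

### B. Power Model and Joint Problem

The consumed power is $P_\Sigma(p)=P_c+\Delta_1p_1+\Delta_2p_2$, with $P_c,\Delta_1,\Delta_2>0$. A design is *feasible* if $p\le p^{\max}$, where both limits are positive and finite. The EE and its joint optimum are

$$\mathcal E(R,G)=\frac{\rho}{P_\Sigma(p)},\qquad \mathcal E^\star=\max_{(R,G)\ \text{feasible}}\mathcal E(R,G). \tag{6}$$

The energy per bit minimized in [1] is a constant multiple of $1/\mathcal E$.

Put $\overline P=P_\Sigma(p^{\max})$ and $\underline P=\min\{P_c,\Delta_1p_1^{\max},\Delta_2p_2^{\max}\}$. With $\gamma_0=\kappa_1p_1^{\max}$, $\gamma_1=a_1p_1^{\max}$ and $\gamma_2=b_1p_2^{\max}$, define

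$$\gamma=\gamma_0+\frac{\gamma_1\gamma_2}{1+\gamma_1+\gamma_2},\qquad \ell(\epsilon)=\Big\lceil\log_2\frac{(\gamma+\gamma^{-1})\overline P}{\epsilon\,\underline P}\Big\rceil. \tag{7}$$

We assume $\gamma>0$, since otherwise every rate is zero.

Costs are counted in exact real arithmetic. Arithmetic operations, comparisons, $\exp$ and $\ln$ have unit cost. An eigendecomposition of order $d$ costs $O(d^3)$, as in the complexity analysis of [1], and so does finding the roots of a polynomial of degree $d$.

## III. JOINT SOURCE AND RELAY PRECODING

*Theorem 1:* For all channels and all $0<\epsilon<1/2$, Algorithm 1 returns a feasible design with $\mathcal E\ge(1-\epsilon)\mathcal E^\star$. With $\ell=\ell(\epsilon)$, it uses

$$n^{O(1)}(m\ell)^{O(m^2)}$$

operations. If $m=n_{\rm SN}$ or $m=n_{\rm DN}$, it uses $O(n^3)+(m\ell)^{O(m^2)}$ operations.

For the second theorem, define

$$\mathcal E_r=\max_{0\le p\le p^{\max}}\frac{\min\{\rho_r^{\rm DL}(p),\rho_r^{\rm RL}(p)\}}{P_\Sigma(p)}\ \le\ \min\Big\{\frac{\kappa_{r+1}}{\Delta_1},\frac{a_{r+1}}{\Delta_1},\frac{b_{r+1}}{\Delta_2}\Big\}. \tag{8}$$

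The inequality follows from $\ln(1+u)\le u$ and $\phi(u,v)\le\min\{u,v\}$.

*Theorem 2:* For all channels, all integers $r\ge1$ and all $0<\epsilon<1/2$, Algorithm 2 returns a feasible design with

$$\mathcal E\ge\max\Big\{(1-\epsilon)\mathcal E^\star-\mathcal E_r,\ \frac{1-\epsilon}{2}\,\mathcal E^\star\Big\}. \tag{9}$$

It uses at most $c(r,\epsilon)\,n^3\log(2\overline P/P_c)$ operations, where $c(r,\epsilon)=\exp\big((r2^{1/\epsilon})^{O(1)}\big)$. In particular, $\mathcal E\ge(1-\epsilon)\mathcal E^\star$ whenever one of $H_0$, $H_1$, $H_2$ has rank at most $r$.

Throughout the proofs, $0<\eta\le1/2$ is an accuracy parameter.

### A. Reduction to a Small Subspace

*Proposition 1:* Let $(R,G)$ be a $k$-stream design with rate $\rho$ and powers $p$.

(a) For $0\le t\le1$, the design $(\sqrt tR,G)$ has rate at least $t\rho$ and powers at most $(tp_1,p_2)$. The design $(\sqrt tR,\sqrt tG)$ has rate at least $t^2\rho$ and powers at most $tp$.

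(b) If $R'^\dagger K_jR'\succeq R^\dagger K_jR$ for $j=0,1$, then some $G'$ gives $S(R',G')\succeq S(R,G)$ with relay power at most $p_2$.

(c) Without lowering $S$ or raising the powers, $G$ can be made to vanish on the orthogonal complement of ${\rm range}(H_1R)$ and to map into the span of at most $k$ leading eigenvectors of $K_2$.

(d) Some optimal design has at most $\min\{n_{\rm SN},2n_{\rm DN}\}$ streams.

(e) Every feasible design has $\|S\|\le\gamma$, and some feasible one-stream design has rate at least $\frac12\ln(1+\gamma)$.

See Appendix A for the proof.

Call a subspace $\mathcal V\subseteq\mathbb C^{n_{\rm SN}}$ a *$(k,\eta)$-core* if, for every $R$ with $k$ columns, there is an $R'$ in $\mathcal V$ such that

$$R'^\dagger R'\preceq(1+3\eta)R^\dagger R,\qquad R'^\dagger K_jR'\succeq R^\dagger K_jR\quad(j=0,1). \tag{10}$$

By Proposition 1(b) and (a), every $k$-stream design can then be replaced by one whose SN precoder lies in $\mathcal V$. The replacement uses no more power at either node and keeps a fraction $1/(1+3\eta)$ of the rate.

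The next two propositions give cores whose dimensions depend neither on $n$ nor on the channel gains.

*Proposition 2:* Let $r_0={\rm rank}\,H_0$ and $q=\lceil\log_2(2/\eta)\rceil$. A $(k,\eta)$-core of dimension at most $3k+r_0(1+q^2)$ can be computed in $O(n^3)$ operations. See Appendix B for the proof.

*Proposition 3:* For arbitrary channels, a $(k,\eta)$-core of dimension $\exp((k/\eta)^{O(1)})$ can be computed in $\exp((k/\eta)^{O(1)})\,n^3$ operations. See Appendix C for the proof.

Inside a small subspace, the joint problem can be solved globally.

*Proposition 4:* Let $\mathcal V$ have dimension $D$, and consider the $k$-stream designs whose SN precoder lies in $\mathcal V$.

(a) A feasible one with at least $(1-\eta)^2$ times the best feasible EE can be computed in $O(n^3)+(Dk\,\ell(\eta))^{O(k^2)}$ operations.

(b) For any budget $p$, one that meets the budget with at least $1-\eta$ times the best rate can be computed in $O(n^3)+(2Dk)^{O(k^2)}\log(2/\eta)$ operations.

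See Appendix D for the proof.

### B. Systems with One Small Node

A small SN or DN limits the number of streams. A small RN does not, since the DL may carry many streams, so this case needs a separate argument.

*Proposition 5:* If $n_{\rm RN}=m$, then a feasible design with $\mathcal E\ge(1-5\eta)\mathcal E^\star$ can be computed in $n^{O(1)}(m\,\ell(\eta))^{O(m^2)}$ operations. See Appendix E for the proof.

**Algorithm 1: Joint precoding with one small node**

1. Set $\eta=\epsilon/5$.
2. If $m=n_{\rm SN}$, apply Proposition 4(a) with $k=m$ and $\mathcal V=\mathbb C^m$.
3. Otherwise, if $m=n_{\rm DN}$, apply Proposition 4(a) with $k=2m$ and the core of Proposition 2.
4. Otherwise, apply Proposition 5.

*Proof of Theorem 1:* In steps 2 and 3, Proposition 1(d) shows that $k$ streams suffice. The output therefore has EE at least $(1-\eta)^2(1+3\eta)^{-1}\mathcal E^\star\ge(1-5\eta)\mathcal E^\star$. In step 3 we have $r_0\le m$, so $D\le m(7+q^2)=O(m\ell^2)$. Proposition 4(a) gives the stated cost in both steps. Step 4 is Proposition 5. ∎

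### C. Systems with One Low-Rank Link

Now all the nodes may be large and the number of streams is unbounded. We divide a design into a *head* of $k$ streams, which uses both links, and a *tail* made of scalar channels on a single link.

*Proposition 6:* Let $k\ge1$.

(a) Take a $k$-stream design and an allocation for (4) or (5) with $s=2k$. In $O((n+k)^3)$ operations, they can be merged into one design whose rate is at least the sum of their rates and whose powers are at most the sum of their powers.

(b) Take any design with rate $\rho$ and powers $p$, and put $c_i=\ln(1+\lambda_i(S))$. There are budgets $p',p''\ge0$ with $p'+p''\le p$ such that

$$\rho-\sum_{k<i\le8k}c_i\ \le\ \rho^{[k]}(p')+\rho^{\rm DL}_{2k}(p'')+\rho^{\rm RL}_{2k}(p''). \tag{11}$$

See Appendix F for the proof.

*Proposition 7:* Let $1/\eta$ be an integer. For any $s$ and $p$, an allocation within budget $p$ and with rate at least $(1-3\eta)\max\{\rho_s^{\rm DL}(p),\rho_s^{\rm RL}(p)\}$ can be computed in $O(n^3\eta^{-9})$ operations. See Appendix G for the proof.

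**Algorithm 2: Joint precoding by head and tail**

1. Set $J=\lceil9/\epsilon\rceil$ and $\eta=1/J$.
2. List the budgets $p$ with $p_l=\min\{p_l^{\max},\,j_l\eta2^iP_c/\Delta_l\}$ for $l=1,2$. Here $i,j_1,j_2$ are integers with $0\le i\le\log_2(\overline P/P_c)$ and $0\le j_1,j_2\le2J$.
3. For each $k\in\{r,8r,\dots,8^{J-1}r\}$, compute the core of Proposition 3.
4. For each such $k$, each listed $p$, and each $\hat p=(l_1\eta p_1,l_2\eta p_2)$ with integers $0\le l_1,l_2\le J$:
   - compute a head in the core with budget $\hat p$, by Proposition 4(b);
   - compute a tail with $s=2k$ and budget $(1+\eta)p-\hat p$, by Proposition 7;
   - merge them by Proposition 6(a), and multiply both precoders by $(1+\eta)^{-1/2}$.
5. Return the candidate with the largest EE.

*Proof of Theorem 2:* Each candidate has powers at most its budget $p$, so it is feasible.

Let an optimal design have rate $\rho^\star$ and powers $p^\star$. Choose $i$ with $2^iP_c\le P_\Sigma(p^\star)<2^{i+1}P_c$ and round both powers up. This gives a listed budget $p\ge p^\star$ with $P_\Sigma(p)\le(1+2\eta)P_\Sigma(p^\star)$.

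The $J$ index ranges $(k,8k]$ are disjoint. For one of the values of $k$, the sum on the left of (11) is therefore at most $\eta\rho^\star$. Fix this $k$ and the corresponding $p',p''$, and put

$$\sigma=\rho^{[k]}(p')+\max\{\rho^{\rm DL}_{2k}(p''),\rho^{\rm RL}_{2k}(p'')\}.$$

Since $2k\ge r$ and $p''\le p^\star$, the smaller of the two tail rates is at most $\mathcal E_rP_\Sigma(p^\star)$. It is also at most $\sigma$. Hence (11) gives

$$\sigma\ge\max\Big\{(1-\eta)\rho^\star-\mathcal E_rP_\Sigma(p^\star),\ \frac{1-\eta}{2}\rho^\star\Big\}. \tag{12}$$

Round $p'$ up to a grid point $\hat p\le p'+\eta p$. Then $(1+\eta)p-\hat p\ge p''$. The computed head has rate at least $\frac{1-\eta}{1+3\eta}\rho^{[k]}(p')$, so the merged design has rate at least $(1-4\eta)\sigma$. After scaling, its EE is at least

$$\frac{(1-4\eta)\sigma}{(1+\eta)^2(1+2\eta)P_\Sigma(p^\star)}\ge\frac{(1-8\eta)\sigma}{P_\Sigma(p^\star)}.$$

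Together with (12) and $9\eta\le\epsilon$, this proves (9).

There are $O(J^5\log(2\overline P/P_c))$ candidates. Each costs $\exp((k/\eta)^{O(1)})n^3$ operations, and $k/\eta\le r2^{O(1/\epsilon)}$. The last assertion of the theorem follows from (8). ∎

## IV. DISCUSSION

### A. Comparison with Alternating Optimization

Alternation has no comparable guarantee, even if each of its steps is solved exactly and its starting point is random. The following example has a single-antenna DN and links of rank one, so both theorems apply to it.

*Proposition 8:* Let $n_{\rm SN}=2$, $n_{\rm DN}=1$, $n_{\rm RN}=n\ge2$, and let $P_c$, $\Delta_l$ and $p_l^{\max}$ all equal one. With $e_1$ the first coordinate vector of $\mathbb C^n$, take

$$H_0=[\,n^{-1/4}\ \ 0\,],\qquad H_1=e_1[\,0\ \ 1\,],\qquad H_2=e_1^\dagger.$$

Draw an initial $G$ with $\|G\|_F\le1$ from any law that is invariant under permutations of the relay antennas. Then optimize $R$ and $G$ exactly and in turn, starting with $R$. With probability at least $1-2/\sqrt n$, every resulting design has $\mathcal E\le11\,\mathcal E^\star/\sqrt n$.

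*Proof:* Put $\kappa=n^{-1/2}$. Here $\Psi={\rm diag}(\kappa,\psi)$ with $\psi\le|G_{11}|^2$. By symmetry $\mathbb E|G_{11}|^2\le1/n$, so $\psi<\kappa/2$ with probability at least $1-2/\sqrt n$.

Assume this event, and let $Q=RR^\dagger$ be feasible. Hadamard's inequality gives $\rho\le\ln(1+\kappa Q_{11})+\psi Q_{22}$. Putting all the source power on the first antenna raises neither transmit power. It gives a rate of at least $\ln(1+\kappa Q_{11})+\kappa Q_{22}/2$. The optimal $R$ therefore has $Q_{22}=0$.

The relay then receives no signal, so the next relay step returns $G=0$, and the argument repeats. All these designs have $\mathcal E\le\kappa$. On the other hand, $R=[\,0\ \ 1\,]^\dagger$ and $G=e_1e_1^\dagger/\sqrt2$ are feasible and give $\mathcal E=\frac13\ln\frac43>\frac1{11}$. ∎

### B. Complexity and Scope

For a small SN or DN, the only part of the cost in Theorem 1 that grows with $n$ is $O(n^3)$. This is the order of a single source update in [1]. Applying the algebraic step directly to a system with a small DN would instead give a factor $n^{O(m^2)}$. The core removes $m$ from this exponent.

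Proposition 2 also has a structural meaning. With an $m$-antenna DN, the SN loses at most a fraction $\epsilon$ of the EE by confining its signal to $O(m\log^2(1/\epsilon))$ beams. These beams depend only on $H_0$, $H_1$ and $\epsilon$, and they serve every $H_2$ and every power model.

The results have the following limits. The constants are large, especially $c(r,\epsilon)$, and neither bit complexity nor numerical stability is analyzed. When all nodes are large and all links have high rank, the polynomial-cost guarantee is only (9). Its second term is elementary, since the better single-link design already achieves half of the optimum.

## V. CONCLUSION

We have given global guarantees for joint EE precoding in MIMO-AF systems with a direct link. One node with a bounded number of antennas makes the problem solvable at a cost polynomial in $n$ and in the number of accurate digits, up to logarithmic dependence on the dynamic range. One link of bounded rank makes every fixed accuracy attainable at a cost cubic in $n$. A natural next question is whether the dependence on $\epsilon$ in Theorem 2 can be made polynomial.

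## APPENDIX

### A. Proof of Proposition 1

(a) Use $\ln\det(I+tS)\ge t\ln\det(I+S)$ and $tZ(I+tZ)^{-1}\succeq tZ(I+Z)^{-1}$.

(b) The inequality for $K_1$ implies $H_1R=TH_1R'$ for some $T$ with $\|T\|\le1$. Take $G'=GT$. Then $G'H_1R'=GH_1R$ and $G'G'^\dagger\preceq GG^\dagger$. The claim follows from (2a) and (3).

(c) Let $\Pi$ be the orthogonal projector onto ${\rm range}(H_1R)$. The argument of (b), with $T=\Pi$, gives

$$S(R,G\Pi)\succeq S(R,G) \tag{13}$$

with no more power. Write $G\Pi=VF$, where $V$ is an isometry with at most $k$ columns and $V^\dagger K_2V$ is diagonal with nonincreasing entries. By interlacing, these entries are at most $b_1,b_2,\dots$. Replacing $V$ by the leading eigenvectors of $K_2$ preserves the powers and does not lower $Z$. By (2b), it does not lower $S$.

(d) Multiply an optimal $R$ on the right by a unitary matrix that diagonalizes $S$, and delete the columns whose diagonal entry is zero. At most ${\rm rank}\,\Psi\le\min\{n_{\rm SN},2n_{\rm DN}\}$ columns remain.

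(e) Let $x$ be a unit vector and $h=H_1Rx$. Then $x^\dagger R^\dagger K_0Rx\le\gamma_0$, $\|h\|^2\le\gamma_1$ and ${\rm tr}\,Z(I+hh^\dagger)\le\gamma_2$. If $h\ne0$, the number $z=h^\dagger Zh/\|h\|^2$ therefore satisfies $z(1+\|h\|^2)\le\gamma_2$. Jensen's inequality gives

$$h^\dagger Z(I+Z)^{-1}h\le\frac{\|h\|^2z}{1+z}\le\frac{\gamma_1\gamma_2}{1+\gamma_1+\gamma_2}.$$

Thus $\|S\|\le\gamma$. Each of the two terms of $\gamma$ is attained by full-power beamforming on the strongest modes of the corresponding link. The larger term gives a rate of at least $\ln(1+\gamma/2)\ge\frac12\ln(1+\gamma)$. ∎

### B. Proof of Proposition 2

If the stated dimension is at least $n_{\rm SN}$, take the whole space. Otherwise every $R$ with $k$ columns can be written as $UF$ with $U$ an isometry with $k$ columns. It suffices to verify (10) for $R=U$.

*1) Construction:* Let $\mathcal T$ be spanned by $3k+r_0$ leading eigenvectors of $K_1$, and let $\tau=a_{3k+r_0}$. Put $E=[K_1-\tau I]_+$ and $B=[I-K_1/\tau]_+$, with $B=0$ if $\tau=0$. Then

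$$K_1=\tau I-\tau B+E,\qquad 0\preceq B\preceq I,\qquad {\rm range}\,E\subseteq\mathcal T\subseteq\ker B.$$

Let $A=B+\eta I$. Its spectrum is covered by the $q$ bands $[2^l\eta,2^{l+1}\eta)$ with $0\le l<q$. Let $\Pi_l$ be the corresponding spectral projectors, and define

$$\mathcal V_0=\mathcal T+{\rm range}\,H_0^\dagger,\qquad \mathcal V=\mathcal T+\sum_{0\le l,j<q}{\rm range}(\Pi_lA^jH_0^\dagger).$$

The space $\mathcal V$ contains $\mathcal V_0$, and it has the stated dimension and cost. It also contains $g(A)\mathcal V_0$ for every function $g$ that is a polynomial of degree less than $q$ on each band.

*2) One column:* We claim that for every vector $u$ and all $\mu,\nu\ge0$ there is a $w\in\mathcal V$ with

$$w-u\perp\mathcal V_0,\qquad w^\dagger Lw\le(1+\eta)u^\dagger Lu,\qquad\text{where }L=\mu I+\nu A. \tag{14}$$

If $L=0$, project $u$ onto $\mathcal V_0$. Otherwise $L$ is positive definite, with condition number at most $2/\eta$. Let $w_*$ minimize $w^\dagger Lw$ over $u+\mathcal V_0^\perp$. Then $Lw_*\in\mathcal V_0$.

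On a band with midpoint $x_0$, put $\xi(x)=\nu(x_0-x)/(\mu+\nu x_0)$. Then $|\xi|\le1/3$, and $(1-\xi(x)^q)/(\mu+\nu x)$ is a polynomial of degree less than $q$. Hence $y=\xi(A)^qw_*$ satisfies $w_*-y\in\mathcal V$ and $\|y\|\le3^{-q}\|w_*\|$.

Let $z$ be the projection of $y$ onto $\mathcal V_0^\perp$, and put $w=w_*-z$. Then $w\in\mathcal V$ and $w-u\perp\mathcal V_0$. Since $z^\dagger Lw_*=0$,

$$w^\dagger Lw=w_*^\dagger Lw_*+z^\dagger Lz\le\Big(1+\frac2\eta9^{-q}\Big)w_*^\dagger Lw_*\le(1+\eta)u^\dagger Lu.$$

*3) All columns:* Call $W$ admissible if it lies in $\mathcal V$ and $W-U\perp\mathcal V_0$. We claim that some admissible $W$ satisfies

$$W^\dagger W\preceq(1+\eta)I,\qquad W^\dagger AW\preceq(1+\eta)U^\dagger AU. \tag{15}$$

Consider the Hermitian pairs $(X,Y)$ such that $X\succeq W^\dagger W$ and $Y\succeq W^\dagger AW$ for some admissible $W$. They form a nonempty set. It is convex because both maps are matrix convex in $W$, and it is closed because a bound on $X$ bounds $W$.

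If (15) fails, strict separation gives Hermitian $M,N$ such that, for all admissible $W$,

$${\rm tr}(MW^\dagger W)+{\rm tr}(NW^\dagger AW)>(1+\eta)\big[{\rm tr}\,M+{\rm tr}(NU^\dagger AU)\big].$$

The set is closed under adding positive semidefinite pairs, so $M,N\succeq0$. Two such matrices are simultaneously diagonalizable by congruence. Thus $M=\sum_i\mu_id_id_i^\dagger$ and $N=\sum_i\nu_id_id_i^\dagger$ for a basis $(d_i)$ of $\mathbb C^k$ and numbers $\mu_i,\nu_i\ge0$.

Define $Wd_i$ to be the vector given by (14) for $u=Ud_i$ and $(\mu,\nu)=(\mu_i,\nu_i)$. This $W$ is admissible, and summing (14) over $i$ contradicts the separation.

*4) Completion:* By (15), $W^\dagger BW\preceq U^\dagger BU+3\eta I$. Since $\dim\mathcal T=3k+r_0$, there is an isometry $Y$ with $k$ columns in $\mathcal T$ that is orthogonal to $W$, $K_1W$ and $H_0^\dagger$. Put

$$F=(1+3\eta)I-W^\dagger W\succeq0,\qquad U'=W+YF^{1/2}.$$

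Then $U'$ lies in $\mathcal V$, $U'^\dagger U'=(1+3\eta)I$ and $H_0U'=H_0U$. Using $Y^\dagger K_1Y\succeq\tau I$ and $W^\dagger EW=U^\dagger EU$, we obtain

$$U'^\dagger K_1U'\succeq\tau(1+3\eta)I-\tau W^\dagger BW+U^\dagger EU\succeq U^\dagger K_1U.$$

This is (10). ∎

### C. Proof of Proposition 3

If $n_{\rm SN}\le4k$, take the whole space. Otherwise it again suffices to treat an isometry $U$ with $k$ columns.

*1) Construction:* For $j=0,1$, let $\mathcal T_j$ be spanned by $4k$ leading eigenvectors of $K_j$, and let $\tau_j=\lambda_{4k}(K_j)$. Capping the eigenvalues at $\tau_j$ gives $K_j=\tau_jA_j+E_j$, where $0\preceq A_j\preceq I$ and ${\rm range}\,E_j\subseteq\mathcal T_j$. For a matrix $X$ with $k$ columns, put

$$\Phi(X)=(X^\dagger X,\ X^\dagger A_0X,\ X^\dagger A_1X).$$

Regard this as a point of a real Euclidean space of dimension $3k^2$, with norm $|\cdot|$. If $\|X\|_F^2\le k$, then $|\Phi(X)|\le2k$.

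Let $w=\lceil(11k/\eta)^2\rceil$. Let $\mathcal N$ be a $(1/w)$-net of the unit ball of that space, with $(kw)^{O(k^2)}$ points. Start from $\mathcal V_0=\mathcal T_0+\mathcal T_1$, and for $0\le t<w^2$ proceed as follows.

- Put $\mathcal V_t^+=\mathcal V_t+A_0\mathcal V_t+A_1\mathcal V_t$.
- For each $M\in\mathcal N$, let $X_{t,M}$ maximize $\langle M,\Phi(X)\rangle$ subject to $X\perp\mathcal V_t^+$ and $\|X\|_F^2\le k$. This is a Hermitian eigenvalue problem of order at most $kn$.
- Let $\mathcal V_{t+1}$ be spanned by $\mathcal V_t^+$ and the columns of all the $X_{t,M}$.

Take $\mathcal V=\mathcal V_{w^2}$. Since $\dim\mathcal V_{t+1}\le3\dim\mathcal V_t+k|\mathcal N|$, its dimension and cost are as stated.

*2) Additive approximation:* The $w$ spaces $\mathcal V_{t+w}\cap\mathcal V_t^\perp$, for $t=0,w,\dots,w^2-w$, are mutually orthogonal. On one of them the projection of $U$ has squared Frobenius norm at most $k/w$. Fix this $t$. Let $U_-$ and $U_+$ be the projections of $U$ onto $\mathcal V_t$ and $\mathcal V_{t+w}^\perp$. Since $A_j\mathcal V_t\subseteq\mathcal V_{t+w}$, we have $\Phi(U_-+U_+)=\Phi(U_-)+\Phi(U_+)$. Therefore

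$$|\Phi(U)-\Phi(U_-)-\Phi(U_+)|\le4k/\sqrt w. \tag{16}$$

Set $\delta_0=0$. For $0\le l<w$, choose $M_l\in\mathcal N$ within $1/w$ of $\delta_l/(4kw)$, and put

$$X_l=X_{t+l,M_l},\qquad g_l=\Phi(U_+)-\Phi(X_l),\qquad \delta_{l+1}=\delta_l+g_l.$$

The choice of $M_l$ is possible because $|g_l|\le4k$, which gives $|\delta_l|\le4kw$. The matrix $U_+$ is feasible in the problem that defines $X_l$, so $\langle M_l,g_l\rangle\le0$. Hence $\langle\delta_l,g_l\rangle\le16k^2$ and $|\delta_{l+1}|^2\le|\delta_l|^2+48k^2$. It follows that $|\delta_w|\le7k\sqrt w$.

Let $W=U_-+w^{-1/2}\sum_lX_l$, which lies in $\mathcal V$. By construction, its summands are mutually orthogonal with respect to $I$, $A_0$ and $A_1$. Thus $\Phi(W)=\Phi(U_-)+\Phi(U_+)-\delta_w/w$. With (16), this gives $|\Phi(W)-\Phi(U)|\le11k/\sqrt w\le\eta$. Also $W-U\perp\mathcal V_0$, so $W^\dagger E_jW=U^\dagger E_jU$. Consequently,

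$$W^\dagger W\preceq(1+\eta)I,\qquad W^\dagger K_jW\succeq U^\dagger K_jU-\eta\tau_jI.$$

*3) Completion:* Choose an isometry $Y$ with $k$ columns in $\mathcal T_0$ that is orthogonal to $W$, $K_0W$ and $K_1W$. This is possible since $\dim\mathcal T_0=4k$. Replacing $W$ by $W+\sqrt\eta\,Y$ adds $\eta I$ to $W^\dagger W$, adds at least $\eta\tau_0I$ to $W^\dagger K_0W$, and does not lower $W^\dagger K_1W$. Repeating this step with $\mathcal T_1$ gives (10). ∎

### D. Proof of Proposition 4

*1) Algebraic tool:* We use the following result [11, Theorem 1.2]. Let $\mathcal Q:\mathbb R^\nu\to\mathbb R^s$ have components of degree at most two, and let $F$ be a real polynomial of degree at most $d$ in $s$ variables. Then $(d\nu)^{O(s)}$ operations suffice to decide whether $F(\mathcal Q(x))=0$ has a real solution. If it does, one solution is returned as a rational function of a specified root of a polynomial of degree $(d\nu)^{O(s)}$.

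The result extends to $O(s)$ polynomial equations and weak inequalities in $\mathcal Q(x)$. One introduces a squared slack variable for each inequality and sums the squares of the equations.

*2) Bisection:* Consider a family of designs with rates at most $X/2$. Suppose that some member has EE $\theta^\circ$ in a known interval $[\theta_0,\theta_1]$, with $\theta_0>0$. Let $T_d(x)=\sum_{i\le d}x^i/i!$, where $d=\lceil2eX+\log_2(2/\eta)\rceil$. For $0\le x\le X$, Taylor's theorem gives

$$e^x\ge T_d(x)\ge e^x\Big(1-\frac{x\,2^{-d}}{d+1}\Big)\ge e^{(1-\eta)x}.$$

Test whether some member satisfies

$$e^\rho\ge T_d(\theta P_\Sigma). \tag{17}$$

The test succeeds for every $\theta\le\theta^\circ$. Any member satisfying (17) has $\mathcal E\ge(1-\eta)\theta$. Indeed, $\theta P_\Sigma>\rho/(1-\eta)$ would imply $T_d(\theta P_\Sigma)>T_d(\rho/(1-\eta))\ge e^\rho$.

Bisect $[\theta_0,\theta_1]$ down to length $\eta\theta_0$, keeping a successful test at the lower end and an upper end of at least $\theta^\circ$. After $O(\log(2\theta_1/(\eta\theta_0)))$ tests, this yields a member with $\mathcal E\ge(1-\eta)^2\theta^\circ$.

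*3) Reduced system:* Let the isometries $V$ and $V_1$ span $\mathcal V$ and $H_1\mathcal V$. Let $V_2$ consist of $\min\{k,n_{\rm RN}\}$ leading eigenvectors of $K_2$. By Proposition 1(c), we may take $R=VR'$ and $G=V_2G'V_1^\dagger$. This leaves $O(Dk)$ real unknowns. Put $\Lambda=(V_2^\dagger K_2V_2)^{1/2}$ and

$$X_0=R'^\dagger V^\dagger K_0VR',\qquad X_1=G'V_1^\dagger H_1VR',\qquad X_2=G'G'^\dagger.$$

The entries of these matrices and $p_1=\|R'\|_F^2$ give $O(k^2)$ real quadratic forms in the unknowns. In terms of them, $p_2={\rm tr}\,X_2+\|X_1\|_F^2$ and

$$e^\rho=\det\begin{bmatrix}I+X_0&-X_1^\dagger\Lambda\\ \Lambda X_1&I+\Lambda X_2\Lambda\end{bmatrix}\Big/\det(I+\Lambda X_2\Lambda).$$

The denominator is positive. Hence (17) and the power limits are polynomial inequalities of degree $O(k+d)$ in these forms.

Let $\gamma'\le\gamma$ be the quantity (7) for the reduced system. If $\gamma'=0$, return the zero design. Otherwise, the proof of Proposition 1(e) applies to the reduced system and places its best EE in

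$$\Big[\frac{\ln(1+\gamma')}{2\overline P},\ \frac{k\ln(1+\gamma')}{P_c}\Big].$$

Take $X=2k\ln(1+\gamma')$. Both $d$ and the number of tests are $O(k\,\ell(\eta))$, which proves (a).

For (b), compute $\gamma'$ with the given budget. Bisect over $\theta\in[\frac12\ln(1+\gamma'),\,k\ln(1+\gamma')]$ with the test $e^\rho\ge e^\theta$. This takes $O(\log(2k/\eta))$ tests of degree $O(k)$. ∎

### E. Proof of Proposition 5

*1) Form of an optimum:* Work with $Q=RR^\dagger$, and let $(Q^\star,G^\star)$ be optimal. Then $\|G^\star\|_F^2<p_2^{\max}$. Otherwise the relay would forward no signal, and switching it off would raise the EE.

For fixed $G^\star$, the matrix $Q^\star$ maximizes the concave function $\rho-\mathcal E^\star P_\Sigma$ under two linear constraints, and Slater's condition holds. There are therefore $\alpha\ge\mathcal E^\star\Delta_1$ and $\beta\ge\mathcal E^\star\Delta_2$ such that $Q^\star$ maximizes $\ln\det(I+Q\Psi)-{\rm tr}(CQ)$ over $Q\succeq0$. Here, with $G=G^\star$,

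$$C=\alpha I+H_1^\dagger MH_1,\quad \Psi=K_0+H_1^\dagger NH_1,\quad M=\beta G^\dagger G,\quad N=I-(I+Z)^{-1}.$$

Since $C\succ0$, the maximizer is unique and is given by water-filling:

$$Q^\star=C^{-1/2}f(C^{-1/2}\Psi C^{-1/2})C^{-1/2}=f(C^{-1}\Psi)C^{-1},$$

where $f(x)=[1-1/x]_+$ and $f(0)=0$.

*2) Rational water-filling:* Newman [12] gives, for each $j\ge5$, an explicit real rational function $g_j$ of degree $O(j)$ with $\big||t|-g_j(t)\big|\le3e^{-\sqrt j}$ on $[-1,1]$. Put

$$\delta=\frac{\eta\,\underline P\ln(1+\gamma)}{4n\overline P},$$

and choose $j=O((\ell(\eta)+\log n)^2)$ with $3e^{-\sqrt j}\le\delta$.

For $t=(x-1)/(x+1)$ we have $f(x)=2[t]_+/(1+[t]_+)$. The function $h=(t+g_j(t)+\delta)/2$ satisfies $[t]_+\le h\le[t]_++\delta$. Thus $\tilde f=2h/(1+h)$ is rational of degree $O(j)$ in $x$, has no pole on $[0,\infty)$, and satisfies $f\le\tilde f\le f+2\delta$ there.

For any $G$, $\alpha>0$ and $\beta\ge0$, define $\tilde Q=\tilde f(C^{-1}\Psi)C^{-1}\succeq0$. At the optimal parameters, $\tilde Q\succeq Q^\star$ and ${\rm tr}\,C(\tilde Q-Q^\star)\le2n\delta$. Proposition 1(e) gives $\mathcal E^\star\ge\ln(1+\gamma)/(2\overline P)$. Replacing $Q^\star$ by $\tilde Q$ therefore raises $\Delta_1p_1+\Delta_2p_2$ by at most $2n\delta/\mathcal E^\star\le\eta\underline P$. The new design has powers at most $(1+\eta)p^{\max}$ and EE at least $\mathcal E^\star/(1+\eta)$.

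Apply the bisection of Appendix D to the family of all $(\tilde Q,G)$ with powers at most $(1+\eta)p^{\max}$. By Proposition 1(a) and (e), we may use

$$X=8n\ln(1+\gamma),\qquad \theta_0=\frac{\ln(1+\gamma)}{4\overline P},\qquad \theta_1=\frac{4n\ln(1+\gamma)}{P_c}.$$

Finally, multiply both precoders by $(1+\eta)^{-1/2}$. The result is feasible and has EE at least $(1-\eta)^2(1+\eta)^{-3}\mathcal E^\star\ge(1-5\eta)\mathcal E^\star$.

*3) Cost of one test:* Treat the $m\times m$ Hermitian matrices $M$ and $N$ as additional unknowns. They are tied to $G$ and $\beta$ by $M=\beta G^\dagger G$ and $(I+Z)N=Z$. For a complex constant $z$,

$$\Psi-zC=(K_0-z\alpha I)+H_1^\dagger(N-zM)H_1,$$

and the last term has rank at most $m$. Every minor of this matrix, or of $C$, thus has degree at most $n$ in $\alpha$ and at most $m$ in the entries of $(M,N)$.

Factor $\tilde f(x)$ and $1+x\tilde f(x)$ into linear factors. This writes $\tilde Q$ as a constant times a product of $O(j)$ matrices of these two types or their inverses. It writes $\det(I+\tilde Q\Psi)$ as a constant times a product of $O(j)$ of their determinants or reciprocals. The inverses exist, because $C^{-1}\Psi$ has its spectrum in $[0,\infty)$.

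By Cramer's rule, $p_1$, $p_2$ and $e^\rho$ are quotients of polynomials of degree $O(nj)$ in $\alpha$ and $O(mj)$ in the other $O(m^2)$ real unknowns. Multiplying by conjugates makes the denominators positive. Interpolation gives all the coefficients in $n^{O(1)}(mj)^{O(m^2)}$ operations.

Introduce an unknown $y$ with $y=\theta P_\Sigma$, and enforce $\alpha>0$ by an equation $\alpha s^2=1$. The test (17) is now a system of $O(m^2)$ polynomial conditions. Only $\alpha$ and $y$ occur with high degree, at most some $\Gamma=O(n(j+\ell(\eta)))$.

Let $b=\lceil\Gamma^{1/m^2}\rceil+1$. Introduce $m^2$ unknowns with $\alpha_0=\alpha$ and $\alpha_{i+1}=\alpha_i^b$, and do the same for $y$. Writing exponents in base $b$ turns the test into a system in $O(m^2)$ unknowns of degree $O(mj+m^2b)$. The algebraic tool, with $\mathcal Q$ the identity, solves it in

$$(mj+m^2b)^{O(m^2)}\le\Gamma^{O(1)}(mj)^{O(m^2)}$$

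operations. Finally, the inequality $x^i\le i!\,e^x$ gives $(\ln n)^{O(m^2)}\le n(2m)^{O(m^2)}$. There are $O(\ell(\eta)+\log n)$ tests, so the total cost is $n^{O(1)}(m\,\ell(\eta))^{O(m^2)}$. ∎

### F. Proof of Proposition 6

(a) Put the head $(R_h,G_h)$ in the form of Proposition 1(c). Let $\mathcal W$ be the orthogonal complement of the columns of $K_0R_h$ and $K_1R_h$. Its codimension is at most $2k$.

Consider first an allocation for (5). For each of its indices $i>2k$, let $x_i$ be the $(i-2k)$th orthonormal eigenvector of the compression of $K_1$ to $\mathcal W$. Its eigenvalue $a_i'$ is at least $a_i$, by interlacing. Let $y_i$ be the $i$th eigenvector of $K_2$, and define

$$R_t=\Big[\sqrt{u_i/a_i'}\;x_i\Big]_i,\qquad G_t=\sum_i\sqrt{\frac{v_i}{b_i(1+u_i)a_i'}}\;y_i(H_1x_i)^\dagger.$$

The vectors $H_1x_i/\sqrt{a_i'}$ are orthonormal. This design therefore has powers at most those of the allocation and rate at least $\sum_i\phi(u_i,v_i)$. For an allocation for (4), construct $R_t$ in the same way from $K_0$ and take $G_t=0$.

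Set $R=[R_h\ \ R_t]$ and $G=G_h+G_t$. We have $R_h^\dagger K_jR_t=0$ for $j=0,1$. The matrices $G_h$ and $G_t$ act on orthogonal subspaces, and $G_hH_1R_t=0$ and $G_tH_1R_h=0$. They also map into the spans of disjoint sets of eigenvectors of $K_2$. By (2b), $S(R,G)$ is block diagonal, with blocks $S(R_h,G_h)$ and $S(R_t,G_t)$. Rates and powers therefore add.

(b) Rotate the columns of $R$ so that $S$ is diagonal with nonincreasing entries. If $R$ has at most $k$ columns, take $p'=p$ and $p''=0$. Otherwise let $R_h$ consist of its first $k$ columns, and let $\Pi_h$ project onto ${\rm range}(H_1R_h)$. By (13), the head $(R_h,G\Pi_h)$ has rate at least $\sum_{i\le k}c_i$. Let $p'$ be its powers.

Let the isometry $Y$ span the vectors $y$ that satisfy the following conditions:

- the first $k$ coordinates of $y$ vanish;
- $H_1Ry$ is orthogonal to $H_1R_h$;
- $Ry$ is orthogonal to the $2k$ leading eigenvectors of $K_0$ and to those of $K_1$.

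These are at most $6k$ linear conditions. Put $R_t=RY$, and let $\Pi_t$ project onto ${\rm range}(H_1R_t)$. By (13) and interlacing,

$$\lambda_i\big(S(R_t,G\Pi_t)\big)\ge\lambda_i(Y^\dagger SY)\ge\lambda_{i+6k}(S).$$

Let $\Pi_2$ be the projector that removes the $2k$ leading eigenvectors of $K_2$, and put $G_t=\Pi_2G\Pi_t$. Passing from $G\Pi_t$ to $G_t$ changes $Z$ by a matrix of rank at most $2k$. The same is then true of $(I+Z)^{-1}$ and of the matrix in (1). Hence $\lambda_i(S(R_t,G_t))\ge\lambda_{i+8k}(S)$, and the tail $(R_t,G_t)$ has rate at least $\sum_{i>8k}c_i$. Let $p''$ be its powers.

We have $R_hR_h^\dagger+R_tR_t^\dagger\preceq RR^\dagger$ and $\Pi_h\Pi_t=0$. By (3), this gives $p'+p''\le p$.

Finally, $\det(I+A+B)\le\det(I+A)\det(I+B)$ for $A,B\succeq0$. The tail rate is thus at most the sum of its DL-only and RL-only rates. The tail avoids the $2k$ strongest modes of all three channels, so these two rates are at most $\rho_{2k}^{\rm DL}(p'')$ and $\rho_{2k}^{\rm RL}(p'')$. This proves (11). ∎

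### G. Proof of Proposition 7

Problem (4) is solved exactly by water-filling. For (5), renumber the indices from one. Some optimal allocation has both $(u_i)$ and $(v_i)$ nonincreasing. Indeed, sorting them does not raise either power, and it does not lower the rate because $\partial^2\phi/\partial u\partial v>0$. The values $\phi_i=\phi(u_i,v_i)$ are then nonincreasing.

Let $h=\lceil\sqrt n\rceil$. Keep the first $h/\eta$ indices as single groups, and divide the rest into consecutive groups of size at most $h$. There are $g=O(\sqrt n/\eta)$ groups. In each group, replace every pair $(u_i,v_i)$ by the last pair of that group. This raises neither power. By telescoping, the rate falls by at most $h\phi_{h/\eta+1}\le\eta\sum_i\phi_i$.

A group with a common pair $(u,v)$ is determined by its two powers. Round these up to multiples of $\eta p_1/g$ and $\eta p_2/g$. The total is then at most $(1+\eta)p$. Dynamic programming finds the best allocation of this form with total at most $(1+\eta)p$. It has $g$ stages, $O((g/\eta)^2)$ states per stage and as many transitions per state, so it costs $O(n^{5/2}\eta^{-9})$.

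Divide all $u_i$ and $v_i$ by $1+\eta$ to meet the budget. Since $\phi(tu,tv)\ge t^2\phi(u,v)$ for $0\le t\le1$, the resulting rate is at least $(1-\eta)(1+\eta)^{-2}\rho_s^{\rm RL}(p)\ge(1-3\eta)\rho_s^{\rm RL}(p)$. Return the better of the DL and RL allocations. ∎

## REFERENCES

[1] F. Héliot and R. Tafazolli, "Optimal energy-efficient source and relay precoder design for cooperative MIMO-AF systems," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] X. Tang and Y. Hua, "Optimal design of non-regenerative MIMO wireless relays," *IEEE Trans. Wireless Commun.*, vol. 6, no. 4, pp. 1398–1407, 2007.

[3] O. Muñoz-Medina, J. Vidal, and A. Agustín, "Linear transceiver design in nonregenerative relays with channel state information," *IEEE Trans. Signal Process.*, vol. 55, no. 6, pp. 2593–2604, 2007.

[4] Z. Fang, Y. Hua, and J. C. Koshy, "Joint source and relay optimization for a non-regenerative MIMO relay," in *Proc. IEEE Workshop Sensor Array Multichannel Process.*, 2006.

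[5] Y. Rong, X. Tang, and Y. Hua, "A unified framework for optimizing linear nonregenerative multicarrier MIMO relay communication systems," *IEEE Trans. Signal Process.*, vol. 57, no. 12, pp. 4837–4851, 2009.

[6] A. Zappone, P. Cao, and E. A. Jorswieck, "Energy efficiency optimization in relay-assisted MIMO systems with perfect and statistical CSI," *IEEE Trans. Signal Process.*, vol. 62, no. 2, pp. 443–457, 2014.

[7] B. Khoshnevis, W. Yu, and R. Adve, "Grassmannian beamforming for MIMO amplify-and-forward relaying," arXiv:0710.5758.

[8] R. Mo and Y. H. Chew, "Precoder design for non-regenerative MIMO relay systems," *IEEE Trans. Wireless Commun.*, vol. 8, no. 10, pp. 5041–5049, 2009.

[9] H. Wan and W. Chen, "Joint source and relay design for multi-user MIMO non-regenerative relay networks with direct links," arXiv:2003.05130.

[10] G. Taricco, "Information rate optimization for non-regenerative MIMO relay networks with a direct link," arXiv:2104.05236.

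[11] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity*, vol. 14, pp. 20–52, 2005; arXiv:cs/0403008.

[12] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[13] W. Dinkelbach, "On nonlinear fractional programming," *Management Sci.*, vol. 13, no. 7, pp. 492–498, 1967.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[15] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, pp. 130–136, 1985.

[16] Y. Carmon and J. C. Duchi, "Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems," arXiv:1806.09222.

[17] H. Al Daas and N. I. M. Gould, "Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems," arXiv:2511.11135.

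[18] C.-K. Li and Y.-T. Poon, "The joint essential numerical range of operators: Convexity and related results," *Studia Math.*, vol. 194, pp. 91–104, 2009.
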